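\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Convergence Proof for Compositional Implicit Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional Implicit Differentiation (CID) is the algorithm behind the doubly robust adversarial training method of Sow, Lin, Wang and Liang. Their convergence proof uses four lemmas, two results imported from the bilevel literature, and a Lyapunov function. In this paper, we prove the same theorem from two elementary lemmas, both proved in full. We measure each error by its root mean square over the whole run. In this norm, the error of CID's running average is at most half of itself plus small terms, so the triangle inequality bounds it, and the descent lemma finishes the proof. The argument also gives more. The original $\cO(1/\sqrt T)$ rate holds with batches of size $\sqrt T$ in place of $T$, and a constant stepsize with batches of size $T$ gives the rate $\cO(1/T)$, in both cases up to a geometrically small inner-loop error.
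\end{abstract}

\section{Introduction}

\citet{sow} choose the instance weights in adversarial training by distributionally robust optimization. This leads them to a \emph{compositional bilevel} problem, in which a nonlinear function is applied to an average and each term of the average depends on the solution of its own inner problem. Their algorithm, CID, takes $K$ gradient steps on each sampled inner problem and keeps a running estimate of the average. Their main theorem bounds the mean squared gradient over $T$ iterations by $\cO(1/\sqrt T+(1-\alpha\mu)^K)$, where $\alpha$ is the inner stepsize and $\mu$ is the inner strong convexity constant.

Two choices account for much of the length of their proof. First, the running estimate is compared with the average at the {\bf approximate} inner solutions. One must then bound how the output of the inner solver moves with the outer variable, and afterwards pass from approximate to exact solutions. Second, the squared tracking error is coupled to the objective through a {\bf Lyapunov function}. This calls for several weighted Young inequalities whose weights must match, and it leaves the sampling variance divided by the stepsize. So we ask:

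\medskip
\textit{Can the running estimate be controlled directly, with no sensitivity analysis of the inner solver and no Lyapunov function?}
\medskip

\noindent We show that it can, for the same algorithm and under the same hypotheses.

\subsection{Our Contributions}

\textbf{(A short, self-contained proof)}~ We compare the running estimate with the average at the {\bf exact} inner solutions, and we collect sampling noise and inner-loop error in one vector. A single bias--variance computation bounds this vector, and it is the only place where we take a conditional expectation. The rest consists of two triangle inequalities and the descent lemma. We use no lemma of \citet{sow} and no result from the bilevel or compositional literature.

\smallskip
\noindent\textbf{(A sharper guarantee)}~ In our bound the variance is not divided by the stepsize. This lowers the required batchsize from order $T$ to order $\sqrt T$. The same bound also covers constant stepsizes.

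\subsection{Related Work}

\textbf{Compositional bilevel optimization.} The problem, the algorithm and the theorem are due to \citet{sow}, and theirs is the only earlier proof of the theorem that we know. \citet{chen} analyze a different, batch-free algorithm for a nested outer objective with one inner problem. The running average comes from the stochastic compositional gradient method of \citet{wang}, as does the splitting of its error into past error, drift and fresh noise.

\smallskip
\noindent\textbf{Bilevel optimization as inexact gradient descent.} The regularity estimates in our Lemma~\ref{lem:reg} are standard, and we reprove them along the lines of \citet[Lemma~2.2]{ghadimi}; see also \citet{ji}. The work closest to ours in strategy is that of \citet{grazzi}. They bound the mean squared error of a large-batch hypergradient and then analyze inexact gradient descent, for an estimator that carries no running average between iterations. \citet{ajalloeian} study biased gradient methods in general. The form of the descent inequality that we use appears, for example, in \citet{page}.

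\smallskip
\noindent\textbf{Small-gain arguments.} Bounding the norm of a whole error sequence by a fraction of itself is the small-gain idea of control theory \citep{zames}. It has been applied to distributed optimization by \citet{nedic} and to strongly convex bilevel problems by \citet{lipu}. Root-mean-square tracking bounds for stochastic bilevel methods appear in \citet{zhou}. We claim none of these tools as new. Our contribution is to combine them into a short proof for CID.

\section{Preliminary on CID}

\textbf{Compositional bilevel optimization.} Let $f:\R^m\to\R$, and for $i=1,\dots,M$ let $g_i(\theta,\delta)\in\R^m$ and $h_i(\theta,\delta)\in\R$ be functions of $\theta\in\R^d$ and $\delta\in\R^p$. Given closed convex sets $\cV_i\subseteq\R^p$, the problem is
\begin{equation}\label{eq:prob}
\min_\theta\ F(\theta):=f(G(\theta)),\qquad
G(\theta):=\frac1M\sum_{i=1}^M g_i(\theta,\delta_i^*(\theta)),\qquad
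\delta_i^*(\theta):=\argmin_{\delta\in\cV_i}h_i(\theta,\delta).
\end{equation}
The gradient of a vector-valued map means its transposed Jacobian. Norms are Euclidean for vectors and spectral for matrices. Implicit differentiation uses the following matrix-valued functions of $(\theta,\delta)$:
\[
P_i:=\nabla_\theta\nabla_\delta h_i\,[\nabla_\delta^2h_i]^{-1},\qquad
H_i:=\nabla_\theta g_i-P_i\,\nabla_\delta g_i .
\]

\noindent\textbf{The algorithm.} Fix initial points $\theta_0$, $u_0$ and $\delta^0$. Iteration $t$ draws a fresh batch $\cB_t$ of $B$ independent uniform indices. For each sampled $i$ it starts from $\delta_{i,t}^0=\delta^0$ and runs
\begin{equation}\label{eq:inner}
\delta_{i,t}^{k}=\Pi_{\cV_i}\big(\delta_{i,t}^{k-1}-\alpha\nabla_\delta h_i(\theta_t,\delta_{i,t}^{k-1})\big),\qquad k=1,\dots,K.
\end{equation}
In the analysis, \eqref{eq:inner} defines $\delta_{i,t}^K$ for the unsampled indices too. CID then forms the batch means
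\[
\widehat g_t=\frac1B\sum_{i\in\cB_t}g_i(\theta_t,\delta_{i,t}^K),\qquad
\widehat H_t=\frac1B\sum_{i\in\cB_t}H_i(\theta_t,\delta_{i,t}^K),
\]
and updates
\begin{equation}\label{eq:outer}
u_{t+1}=(1-\eta_t)u_t+\eta_t\widehat g_t,\qquad
v_t=\widehat H_t\nabla f(u_{t+1}),\qquad
\theta_{t+1}=\theta_t-\beta v_t .
\end{equation}

\section{Proposed Analysis of CID}

\subsection{One Norm for the Whole Run}

For a sequence of random vectors $X=(X_0,\dots,X_{T-1})$, put
\[
\|X\|_T:=\Big(\frac1T\sum_{t=0}^{T-1}\E\|X_t\|^2\Big)^{1/2}.
\]
The quantity we want to bound is $\|\nabla F\|_T^2$, where $\nabla F$ stands for the sequence $(\nabla F(\theta_t))_t$. As an $L^2$ norm, $\|\cdot\|_T$ obeys the triangle inequality. Delaying a sequence by one step drops its last term and adds a new first term $X_{-1}$. Hence, when $X_{-1}$ is deterministic,
\begin{equation}\label{eq:shift}
\|(X_{t-1})_t\|_T\le\|X\|_T+\|X_{-1}\|/\sqrt T .
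\end{equation}
Since $\eta_t\ge\frac12$, each update of $u_t$ keeps at most half of the previous error. By \eqref{eq:shift}, the error sequence then appears on both sides of one inequality, with coefficients $1$ and $\frac12$, and we can solve for its norm.

\subsection{Convergence Rate of CID}

The hypotheses are those of \citet{sow} and are listed in Appendix~\ref{app}. They consist of three numbered assumptions and four conventions that their proof also uses.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:lip}--\ref{a:var} and conventions (a)--(d), run CID with $\beta=1/\sqrt T$ and $\eta_t\in[\frac12,1]$. For every batchsize $B$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2\le\cO\Big(\frac1{\sqrt T}+\frac1B+(1-\alpha\mu)^{2K}\Big).
\]
In particular, the left side is $\cO\big(1/\sqrt T+(1-\alpha\mu)^K\big)$ whenever $B=\Omega(\sqrt T)$.
\end{theorem}

The case $B=\Theta(T)$ gives Theorem~1 of \citet{sow}. (They write the batchsize as $\cO(T)$. Their final bound contains the term $16\sigma_g^2\sqrt T/B$, so a batchsize proportional to $T$ is meant.) Appendix~\ref{app} proves a version with explicit constants that is valid for every $\beta>0$.

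To make the left side at most $\epsilon$, take $K=\cO(\log\frac1\epsilon)$. The original bound then requires $BT=\cO(\epsilon^{-4})$ sampled inner problems, and Theorem~\ref{thm:main} requires $\cO(\epsilon^{-3})$. With a small constant stepsize, the explicit version gives $\cO(1/T+1/B+(1-\alpha\mu)^{2K})$, which brings the count to $\cO(\epsilon^{-2})$.

\section{Conclusions}

We proved the convergence theorem for CID by treating the algorithm as inexact gradient descent and measuring its errors in one norm over the whole run. The proof needs neither a sensitivity bound for the inner solver nor a Lyapunov function, and it allows smaller batches and larger stepsizes. Like the original theorem, it concerns the generic problem \eqref{eq:prob} with smooth, strongly convex inner objectives.

\begin{thebibliography}{99}
\small

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
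On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem[Chen et~al.(2023)]{chen}
X.~Chen, K.~Balasubramanian, and S.~Ghadimi.
Stochastic nested compositional bi-level optimization for robust feature learning.
arXiv:2307.05384, 2023.

\bibitem[Ghadimi and Wang(2018)]{ghadimi}
S.~Ghadimi and M.~Wang.
Approximation methods for bilevel programming.
arXiv:1802.02246, 2018.

\bibitem[Grazzi et~al.(2023)]{grazzi}
R.~Grazzi, M.~Pontil, and S.~Salzo.
Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Ji et~al.(2021)]{ji}
K.~Ji, J.~Yang, and Y.~Liang.
Bilevel optimization: Convergence analysis and enhanced design.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Li et~al.(2024)]{lipu}
J.~Li, S.~Pu, J.~Chen, and J.~Wu.
Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem.
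arXiv:2412.00659, 2024.

\bibitem[Li et~al.(2021)]{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{International Conference on Machine Learning}, pp.~6286--6295, 2021.

\bibitem[Nedi\'c et~al.(2017)]{nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying graphs.
\emph{SIAM Journal on Optimization}, 27(4):2597--2633, 2017.

\bibitem[Sow et~al.(2023)]{sow}
D.~Sow, S.~Lin, Z.~Wang, and Y.~Liang.
Doubly robust instance-reweighted adversarial training.
arXiv:2308.00311, 2023. Published at ICLR 2024; our comparisons and numbering refer to the August 2023 preprint.

\bibitem[Wang et~al.(2017)]{wang}
M.~Wang, E.~X. Fang, and H.~Liu.
Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions.
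\emph{Mathematical Programming}, 161:419--449, 2017.

\bibitem[Zames(1966)]{zames}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Part~I.
\emph{IEEE Transactions on Automatic Control}, 11(2):228--238, 1966.

\bibitem[Zhou et~al.(2026)]{zhou}
Y.~Zhou, L.~Luo, G.~Dai, and H.~Ye.
On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation.
arXiv:2602.23633, 2026.

\end{thebibliography}

\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Convergence Proof for the CID Algorithm}\label{app}

The following are the three assumptions of \citet{sow}, with constants merged as in their proof. They are required on $\R^d\times\cU_i$, where $\cU_i$ is a convex set with nonempty interior that contains $\cV_i$ and $\delta^0$, for example $\R^p$.

\begin{assum}\label{a:lip}
The functions $f$ and $g_i$ are $C$-Lipschitz. The gradients $\nabla f$, $\nabla g_i$ and $\nabla h_i$ are $L$-Lipschitz.
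\end{assum}

\begin{assum}\label{a:h}
Each $h_i$ is twice continuously differentiable and $\mu$-strongly convex in $\delta$. The matrices $\nabla_\theta\nabla_\delta h_i$ and $\nabla_\delta^2h_i$ are $\tau$-Lipschitz.
\end{assum}

\begin{assum}\label{a:var}
For a uniform index $i$, we have $\E_i\big\|g_i(\theta,\delta_i)-\frac1M\sum_{j}g_j(\theta,\delta_j)\big\|^2\le\sigma_g^2$.
\end{assum}

As in the original proof, Assumption~\ref{a:var} is applied only at $\theta=\theta_t$ and $\delta_j=\delta_{j,t}^K$. That proof also relies on four conventions, which we make explicit.
\begin{itemize}
\item[(a)] The inner constraints are inactive: $\nabla_\delta h_i(\theta,\delta_i^*(\theta))=0$. Their implicit differentiation formula rests on this.
\item[(b)] The inner stepsize satisfies $0<\alpha\le2/(L+\mu)$. Their Lemma~2 takes $\alpha=2/(L+\mu)$.
\item[(c)] $\E\|\delta^0-\delta_i^*(\theta_t)\|^2\le\Delta_0$ for all $i$ and $t$. Their Lemma~3 uses this bound without the expectation. It is automatic when the $\cV_i$ are bounded, as in adversarial training.
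\item[(d)] $\Delta_F:=F(\theta_0)-\inf F$ is finite. They use a lower bound when they discard the last value of their Lyapunov function.
\end{itemize}
Let $\kappa=L/\mu$ and $R=\|u_0-G(\theta_0)\|$, and define
\begin{gather*}
C_H=(1+\kappa)C,\qquad L_H=(1+\kappa)\Big(L+\frac{C\tau}{\mu}\Big),\qquad L_F=LC_H^2+(1+\kappa)CL_H,\\
\nu^2=\frac{\sigma_g^2+C^2C_H^2}{B}+C^2(1+L_H^2)\,\Delta_0\,(1-\alpha\mu)^{2K}.
\end{gather*}
The notation $\cO(\cdot)$ hides dependence on $C,L,\tau,\mu,\sigma_g,\Delta_0,\Delta_F$ and $R$. No constant depends on $M$ or on the dimensions.

\begin{theorem}[Explicit form of Theorem~\ref{thm:main}]\label{thm:explicit}
Under Assumptions \ref{a:lip}--\ref{a:var} and conventions (a)--(d), let $\beta>0$ and $\eta_t\in[\frac12,1]$. Put $A=LC_HR/\sqrt T+(1+2LC_H)\nu$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2\le\frac{2\Delta_F}{\beta T}+2A^2+3(\beta L_FCC_H)^2 .
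\]
The last term can be omitted if $\beta\le1/(2L_F)$.
\end{theorem}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:reg}
Each $H_i$ is bounded by $C_H$ and is $L_H$-Lipschitz, and
\begin{equation}\label{eq:gradG}
\nabla G(\theta)=\frac1M\sum_{i=1}^MH_i(\theta,\delta_i^*(\theta)).
\end{equation}
Moreover, $G$ is $C_H$-Lipschitz and $\nabla F$ is $L_F$-Lipschitz.
\end{lemma}

\begin{proof}
We use the product rule $\Lip(XY)\le\sup\|X\|\,\Lip(Y)+\Lip(X)\sup\|Y\|$. Write $P_i=JQ^{-1}$ with $J=\nabla_\theta\nabla_\delta h_i$ and $Q=\nabla_\delta^2h_i$. Since $\|J\|\le L$ and $Q\succeq\mu I$, we have $\|P_i\|\le\kappa$. With primes denoting values at a second point,
\[
P_i-P_i'=\big[(J-J')-P_i'(Q-Q')\big]Q^{-1},
\]
so $\Lip(P_i)\le(1+\kappa)\tau/\mu$. Both claims about $H_i=\nabla_\theta g_i-P_i\nabla_\delta g_i$ follow.

Strong convexity and (a) give
\[
\mu\|\delta_i^*(\theta')-\delta_i^*(\theta)\|\le\|\nabla_\delta h_i(\theta,\delta_i^*(\theta'))\|\le L\|\theta-\theta'\|,
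\]
so $\delta_i^*$ is $\kappa$-Lipschitz. The implicit function theorem applied to (a) gives $\nabla\delta_i^*(\theta)=-P_i(\theta,\delta_i^*(\theta))$, and the chain rule gives \eqref{eq:gradG}. Hence $\nabla G$ is bounded by $C_H$ and is $(1+\kappa)L_H$-Lipschitz. The product rule applied to $\nabla F=\nabla G\,\nabla f(G)$ yields the constant $L_F$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $a_t=\nabla f(G(\theta_t))$ and $\xi_t=\big(\widehat g_t-G(\theta_t),\ \widehat H_ta_t-\nabla F(\theta_t)\big)\in\R^{m+d}$. Then $\E\|\xi_t\|^2\le\nu^2$.
\end{lemma}

\begin{proof}
The spectrum of $I-\alpha\nabla_\delta^2h_i$ lies in $[1-\alpha L,1-\alpha\mu]$, so by (b) its norm is at most $1-\alpha\mu$. Projections are nonexpansive, so each step of \eqref{eq:inner} is a $(1-\alpha\mu)$-contraction. It fixes $\delta_i^*(\theta_t)$, and therefore
\begin{equation}\label{eq:contract}
\|\delta_{i,t}^K-\delta_i^*(\theta_t)\|\le(1-\alpha\mu)^K\|\delta^0-\delta_i^*(\theta_t)\|.
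\end{equation}
Condition on $\theta_t$ and set $\psi_i(\delta)=\big(g_i(\theta_t,\delta),\,H_i(\theta_t,\delta)a_t\big)$. By Lemma~\ref{lem:reg}, $\Lip(\psi_i)^2\le C^2(1+L_H^2)$ and
\[
\xi_t=\frac1B\sum_{i\in\cB_t}\psi_i(\delta_{i,t}^K)-\frac1M\sum_{i=1}^M\psi_i(\delta_i^*(\theta_t)).
\]
The $B$ samples are independent. In each, the first component has variance at most $\sigma_g^2$ and the second has norm at most $CC_H$. So $\xi_t$ has variance at most $(\sigma_g^2+C^2C_H^2)/B$. Its mean is $\frac1M\sum_i[\psi_i(\delta_{i,t}^K)-\psi_i(\delta_i^*(\theta_t))]$, and by Jensen's inequality and \eqref{eq:contract} the squared norm of this mean is at most
\[
C^2(1+L_H^2)(1-\alpha\mu)^{2K}\,\frac1M\sum_{i=1}^M\|\delta^0-\delta_i^*(\theta_t)\|^2 .
\]
Add the two bounds, take the expectation over $\theta_t$, and use (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit} (and Theorem~\ref{thm:main})}

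\textbf{The running average.} Let $e_t=u_{t+1}-G(\theta_t)$. Set $\theta_{-1}=\theta_0$ and $v_{-1}=0$, so that $\|e_{-1}\|=R$. By \eqref{eq:outer}, for $t\ge0$,
\[
e_t=(1-\eta_t)\big(e_{t-1}+G(\theta_{t-1})-G(\theta_t)\big)+\eta_t\big(\widehat g_t-G(\theta_t)\big).
\]
Since $\frac12\le\eta_t\le1$ and $G$ is $C_H$-Lipschitz,
\[
\|e_t\|\le\tfrac12\|e_{t-1}\|+\tfrac12\beta C_H\|v_{t-1}\|+\|\xi_t\|.
\]
Take $\|\cdot\|_T$ of both sides, use \eqref{eq:shift} and Lemma~\ref{lem:batch}, and subtract $\frac12\|e\|_T$. (This is finite, because there are finitely many possible sequences of batches.) We obtain
\begin{equation}\label{eq:track}
\|e\|_T\le R/\sqrt T+\beta C_H\|v\|_T+2\nu .
\end{equation}

\noindent\textbf{The search direction.} The error
\[
v_t-\nabla F(\theta_t)=\widehat H_t\big(\nabla f(u_{t+1})-a_t\big)+\big(\widehat H_ta_t-\nabla F(\theta_t)\big)
\]
has norm at most $LC_H\|e_t\|+\|\xi_t\|$. By \eqref{eq:track}, Lemma~\ref{lem:batch} and $LC_H^2\le L_F$,
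\begin{equation}\label{eq:dir}
\|v-\nabla F\|_T\le A+x\|v\|_T,\qquad\text{where }x:=\beta L_F .
\end{equation}

\noindent\textbf{Descent.} Since $\nabla F$ is $L_F$-Lipschitz,
\[
F(\theta_{t+1})\le F(\theta_t)-\beta\langle\nabla F(\theta_t),v_t\rangle+\tfrac12\beta x\|v_t\|^2 .
\]
Substitute $2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|z-y\|^2$, sum over $t$, and take expectations. Together with \eqref{eq:dir}, this gives
\begin{align*}
\|\nabla F\|_T^2
&\le\frac{2\Delta_F}{\beta T}+\|v-\nabla F\|_T^2+(x-1)\|v\|_T^2\\
&\le\frac{2\Delta_F}{\beta T}+2A^2+(2x^2+x-1)\|v\|_T^2 .
\end{align*}
The coefficient $2x^2+x-1$ is at most $3x^2$ for every $x$, and it is nonpositive for $0<x\le\frac12$. Since $\|v_t\|\le CC_H$, this proves Theorem~\ref{thm:explicit}. Finally, $A^2=\cO\big(1/T+1/B+(1-\alpha\mu)^{2K}\big)$, so setting $\beta=1/\sqrt T$ gives Theorem~\ref{thm:main}. \qed

\end{document}
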